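# MONOTONICITY OF OBJECTIVE VALUES IN UNMODIFIED PRIMAL-DUAL PATH-FOLLOWING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno, Todd and Tunçel modified primal-dual path-following algorithms so that both objective values improve at every iteration. We ask which of the three classical feasible algorithms need a modification, for linear programs in which neither objective is constant. We show that the Mizuno-Todd-Ye algorithm, with its original radii 1/4 and 1/2 and longest predictor step, strictly improves both objectives over every predictor-corrector iteration, from every admissible starting point. The short-step algorithm with centering parameter $1-\delta/\sqrt n$, $0<\delta\le 2/5$, is also strictly monotone if it starts on the central path. In contrast, for every one-sided wide neighborhood and every compact range of centering parameters in $(0,1)$, the long-step algorithm can worsen one objective for $\Omega(\sqrt n)$ consecutive iterations, even from a central start. Both positive results extend to semidefinite programming with the Nesterov-Todd direction, the first for sufficiently small radii independent of the dimension.

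**Keywords:** Linear programming, semidefinite programming, interior-point methods, predictor-corrector, monotonicity.

## 1 Introduction

A primal-dual interior-point algorithm can reduce the duality gap while one of the two objective values gets worse. Mizuno, Todd and Tunçel [MTT94] identified the threshold $\bar\gamma$, depending on the iterate, below which the centering parameter must lie for a Newton step to improve both. They obtained monotone polynomial algorithms by multiplying the usual centering parameter by $\bar\gamma$. Monotone variants of primal methods had been given by Anstreicher [An86, An91], and Kojima and Tunçel [KT98] later constructed monotone primal-dual algorithms for semidefinite programming. All of these algorithms were designed to be monotone.

For the classical path-following algorithms, the only evidence we know is Theorem 5.1 of [MTT94]. It shows that $\bar\gamma\ge 1-O(1/\sqrt n)$ with high probability near the central path, provided the scaled constraint space is random and has dimension and codimension $\Omega(n)$. This leaves a basic question: which of the classical algorithms are already monotone, on every instance?

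We first consider the predictor-corrector algorithm of Mizuno, Todd and Ye [MTY93]. Its corrector keeps the gap fixed, so whatever the corrector gains in one objective it loses in the other. Nevertheless, if neither objective is constant, each complete iteration strictly improves both (Theorem 3.1). Monotonicity therefore holds together with the other known properties of this algorithm, including quadratic convergence of the gap [YGTZ93] and the scaling-invariant iteration bound of Monteiro and Tsuchiya [MT05]. The proof rests on an exact identity: a predictor followed by a corrector is a trapezoidal step for the affine-scaling vector field, plus a term linear in the centering error present *before* the predictor (Lemma 3.1).

We then turn to the short-step algorithm [KMY89b, MA89] with $\gamma=1-\delta/\sqrt n$ and $0<\delta\le2/5$. From a central start, all of its iterates satisfy $\bar\gamma>\gamma$. This is a deterministic counterpart of the probabilistic theorem above, with no condition on the dimensions. From a nearly central start, failures are confined to an initial phase whose length we bound (Theorem 4.1).

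The long-step algorithm [KMY89a, MTY93] does need a modification. No rule that keeps its centering parameter in a fixed compact subinterval of $(0,1)$ is monotone, even from a central start (Theorem 5.1). It was remarked in [MTT94] that a positive lower bound on $\bar\gamma$ along the iterates appears difficult to obtain. We deduce that no uniform bound exists for the wide-neighborhood algorithm of that paper.

Lastly, we carry the two positive results over to semidefinite programming. The short-step result keeps its constants, while our proof of the predictor-corrector result requires smaller radii.

## 2 Preliminaries

We work with the pair

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. We assume throughout that the set $\mathcal F_0$ of feasible pairs $(x,s)>0$ is nonempty and that *neither objective is constant on its feasible region*. An algorithm is *strictly monotone* if $c^Tx^{k+1}<c^Tx^k$ and $b^Ty^{k+1}>b^Ty^k$ at every iteration $k\ge0$.

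Products, quotients and powers of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For $(x,s)\in\mathcal F_0$ let

$$
\mu:=x^Ts/n,\qquad v:=\sqrt{xs/\mu},\qquad w:=e/v,\qquad r:=v^2-e .
$$

The central path is the set where $r=0$. We use the neighborhoods

$$
\mathcal N_2(\beta):=\{(x,s)\in\mathcal F_0:\|r\|\le\beta\},\qquad
\mathcal N_\infty^-(\beta):=\{(x,s)\in\mathcal F_0: r\ge-\beta e\}.
$$

Let $U:=\{vu/x: Au=0\}$, so that $U^\perp=\{vu/s:u\in\operatorname{range}A^T\}$. As in [MTT94], subscripts $p$ and $q$ denote orthogonal projection onto $U$ and $U^\perp$. The Newton system

$$
A\,dx=0,\qquad A^Tdy+ds=0,\qquad s\,dx+x\,ds=\gamma\mu e-xs \tag{1}
$$

has the solution

$$
dx(\gamma)=-\frac xv\,(v-\gamma w)_p,\qquad ds(\gamma)=-\frac sv\,(v-\gamma w)_q. \tag{2}
$$

If $Au=0$, then $c^Tu=s^Tu$. Hence

$$
c^Tu=\mu\,v_p^T(vu/x),\qquad\text{and in particular}\qquad c^Tdx(\gamma)=-\mu\,v_p^T(v-\gamma w). \tag{3}
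$$

Since $\|v_p\|$ is the distance from $v$ to $U^\perp$, we also have

$$
\mu\|v_p\|^2=\min\Big\{\sum_j \frac{x_j}{s_j}\,\hat s_j^2:\ \hat s\in c+\operatorname{range}A^T\Big\}. \tag{4}
$$

For a fixed feasible $x$, maximizing $b^Ty$ is the same as minimizing $x^Ts$. So each statement about $(P)$ has a counterpart for $(D)$, obtained by exchanging $x$ with $s$ and $p$ with $q$. We prove positive results for $(P)$ only.

Our assumption on the objectives says that $v_p\ne0$ and $v_q\neq0$, and so $n\ge2$. By Lemmas 3.1 and 3.2 of [MTT94], each pair in $\mathcal F_0$ has a threshold $\bar\gamma\in(0,1]$ such that a direction with $\gamma\ge 0$ strictly improves both objectives exactly when $\gamma<\bar\gamma$.

After a step of size $\alpha$, (1) gives

$$
\mu(\alpha)=(1-\alpha+\alpha\gamma)\mu,\qquad \mu(\alpha)\,r(\alpha)=(1-\alpha)\mu r+\alpha^2dx\,ds. \tag{5}
$$

We also need the standard bounds (see [MTY93])

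$$
\|f_pf_q\|\le\|f\|^2/\sqrt8,\qquad \|f_pf_q\|_\infty\le\|f\|^2/4\qquad(f\in\mathbb R^n). \tag{6}
$$

They hold because $4f_pf_q=f^2-(f_p-f_q)^2$ is a difference of two nonnegative vectors, each with sum $\|f\|^2$.

The three algorithms are the following (see [Wr97, Chapter 5]).

**Algorithm PC.** Start in $\mathcal N_2(1/4)$. Along the direction with $\gamma=0$, take the largest step $\alpha\le1$ such that all shorter steps stay in $\mathcal N_2(1/2)$. If $\alpha=1$, the result is optimal and is the last iterate. Otherwise obtain the next iterate by a further full step with $\gamma=1$. It lies in $\mathcal N_2(1/4)$ [MTY93].

**Algorithm S.** Fix $\delta\in(0,2/5]$ and start in $\mathcal N_2(2/5)$. Always take a full step with $\gamma=1-\delta/\sqrt n$.

**Algorithm L.** Fix $\beta\in(0,1)$ and $0<\gamma_-\le\gamma_+<1$, and start in $\mathcal N_\infty^-(\beta)$. At each iteration choose any $\gamma\in[\gamma_-,\gamma_+]$ and take the largest step $\alpha\le1$ that stays in $\mathcal N_\infty^-(\beta)$.

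## 3 Predictor-corrector steps

Let $(x,s)\in\mathcal F_0$ and $\alpha\in(0,1)$, and suppose that $(\bar x,\bar s):=(x,s)+\alpha(dx(0),ds(0))$ lies in $\mathcal F_0$. Bars mark quantities at this predicted pair. Thus $\bar\mu=(1-\alpha)\mu$, $\bar P$ is the projection onto $\bar U$, and $\bar v_p=\bar P\bar v$. Put

$$
x^+:=\bar x+\overline{dx}(1),\qquad \lambda:=\frac1{2-\alpha},\qquad \rho:=\frac r{\bar v}.
$$

Note that $1-\lambda=(1-\alpha)\lambda$ and $2\lambda-1=\alpha\lambda$.

**Lemma 3.1.** *We have*

$$
x^+=x+\alpha\lambda\big(dx(0)+\overline{dx}(0)\big)-\frac{\bar x}{\bar v}\,\bar P\rho ,
$$

*and consequently*

$$
c^T(x-x^+)=\alpha\lambda\big(\mu\|v_p\|^2+\bar\mu\|\bar v_p\|^2\big)+\bar\mu\,\bar v_p^T\rho. \tag{7}
$$

**Proof:** By (1), $s\bar x+x\bar s=(2-\alpha)xs$. Multiplying by $(1-\lambda)/(\bar\mu\bar v)$ gives

$$
\bar w+\rho=(1-\lambda)\Big(2\bar v+\bar v\,\frac{x-\bar x}{\bar x}+\bar v\,\frac{s-\bar s}{\bar s}\Big).
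$$

The last two vectors in parentheses lie in $\bar U$ and $\bar U^\perp$ respectively. Therefore

$$
\bar P(\bar v-\bar w)=\alpha\lambda\bar v_p-(1-\lambda)\,\bar v\,\frac{x-\bar x}{\bar x}+\bar P\rho .
$$

Substitution in (2) yields the first formula, and (3) then yields (7). □

The error $\bar r$ created by the predictor does not appear in (7). In particular, if $(x,s)$ is central, both objective values improve whatever the value of $\alpha$. In general we must control the last term of (7). The next lemma shows that a predictor which reaches the outer boundary either moves $x$ substantially or is favorably correlated with $r$. Define

$$
z:=\frac{x-\bar x}{x}=\frac{\alpha v_p}{v},\qquad \phi:=\frac z{1-\alpha},\qquad E:=\|v\phi\|=\frac{\alpha\|v_p\|}{1-\alpha}>0 .
$$

**Lemma 3.2.** *If $\|r\|\le1/4$ and $\|\bar r\|=1/2$, then*

$$
\frac\alpha2\,r^T\phi\ \ge\ \frac1{32}-\Big(\frac{\alpha^2}3+\frac{1-\alpha}4\Big)E^2 .
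$$

**Proof:** Let $\eta:=v^2\phi$. Since $\bar x=x(e-z)$ and $\bar s=(1-\alpha)s(e+\phi)$, we have

$$
\bar r=v^2(e-z)(e+\phi)-e=r+\alpha\eta-\eta z .
$$

The numbers $\eta_jz_j$ are nonnegative and sum to $(1-\alpha)E^2$. As $\bar r_j\ge-1/2$,

$$
(r_j+\alpha\eta_j)^2=(\bar r_j+\eta_jz_j)^2\ge\bar r_j^2-\eta_jz_j .
$$

We sum over $j$ and use $\|r\|^2\le\frac1{16}$ and $\|\eta\|^2\le\frac54E^2$ to get

$$
\frac\alpha2\,r^T\eta\ge\frac3{64}-\Big(\frac{5\alpha^2}{16}+\frac{1-\alpha}4\Big)E^2 .
$$

Finally, $r^T\eta-r^T\phi=\sum_jr_j^2\phi_j$ and $\|\phi\|_\infty\le2E/\sqrt3$. Hence

$$
\frac\alpha2\,(r^T\eta-r^T\phi)\le\frac{\alpha E}{16\sqrt3}\le\frac1{64}+\frac{\alpha^2E^2}{48}.
$$

Subtracting this inequality from the previous one proves the lemma. □

**Theorem 3.1.** *Algorithm PC is strictly monotone from every starting point in $\mathcal N_2(1/4)$.*

**Proof:** If $\alpha=1$, there is no corrector and (3) applies. Otherwise $\|r\|\le1/4$ and $\|\bar r\|=1/2$. Then $v_j^2\ge3/4$, $\ 1/2\le\bar v_j^2\le3/2$, and $\|\rho\|^2\le1/8$.

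Put $h:=\alpha\lambda\bar v_p$ and $\Delta:=\alpha\lambda\,c^T(x-x^+)/\bar\mu$. We must show that $\Delta>0$. Completing the square in (7) gives

$$
\Delta\ \ge\ \lambda^2(1-\alpha)E^2+\|h+\rho/2\|^2-\frac1{32}. \tag{8}
$$

So we may assume that $\lambda^2(1-\alpha)E^2\le1/32$. With $\epsilon:=1-\alpha$, this implies

$$
z_j^2\le\frac43\,\epsilon^2E^2\le\frac{\epsilon(1+\epsilon)^2}{24}\le\Big(\frac{1+4\epsilon}{12}\Big)^2,
$$

where the last inequality is equivalent to $6\epsilon^3\le1+2\epsilon+4\epsilon^2$. Thus

$$
1-z_j\ge\zeta:=\frac{7+4\alpha}{12}\qquad\text{for all }j .
$$

Consider the vector

$$
\xi:=\frac{\bar v\phi}{e-z}=\frac{\bar v\,(x-\bar x)}{(1-\alpha)\,\bar x}.
$$

Applying (3) at both pairs, we find

$$
h^T\xi=\frac{\alpha\lambda\,c^T(x-\bar x)}{(1-\alpha)\bar\mu}=\lambda E^2 .
$$

Since $\bar v_j^2\le2v_j^2$ and $r_j\ge-v_j^2/3$, we also have

$$
\|\xi\|^2\le\frac{2E^2}{\zeta^2},\qquad
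\rho^T\xi=r^T\phi+\sum_j\frac{(1-\alpha)r_j\phi_j^2}{1-z_j}\ \ge\ r^T\phi-\frac{(1-\alpha)E^2}{3\zeta}.
$$

Now insert the inequality $\|h+\rho/2\|^2\ge\alpha(h+\rho/2)^T\xi-\frac{\alpha^2}4\|\xi\|^2$ in (8), and use Lemma 3.2. The constants $1/32$ cancel, leaving

$$
\frac\Delta{E^2}\ \ge\ (1-\alpha)\Big(\lambda^2-\frac14\Big)+\alpha\lambda-\frac{\alpha^2}3-\frac{\alpha(1-\alpha)}{6\zeta}-\frac{\alpha^2}{2\zeta^2}.
$$

Because $\lambda^2-\frac14\ge\lambda-\frac12=\frac{\alpha\lambda}2$, the first two terms sum to at least $\alpha(1+\lambda)/2$. Because $\zeta\ge1/2$, the next two sum to at least $-\alpha/3$.

Moreover, $(1+\alpha)(2-\alpha)\le9/4$ gives $\lambda\ge\frac49(1+\alpha)$. The arithmetic-geometric mean inequality for $\frac72,\frac72,4\alpha$ gives $\zeta^3\ge\frac{49}{64}\alpha$. Therefore

$$
\frac\Delta{\alpha E^2}\ \ge\ \frac16+\frac\lambda2-\frac\alpha{2\zeta^2}\ \ge\ \frac23\,\zeta-\frac{32}{49}\,\zeta\ >\ 0. \qquad\square
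$$

## 4 Short steps

In Algorithm S we have $\theta:=1-\gamma=\delta/\sqrt n\le0.283$. Let

$$
g:=\gamma(v-w)=\gamma r/v,\qquad f:=v-\gamma w=\theta v+g .
$$

Since $v^Tg=0$, we have $\|f\|^2=\delta^2+\|g\|^2$. By (2) and (5), the next iterate satisfies

$$
x^+=\frac xv(v-f_p),\qquad s^+=\frac sv(v-f_q),\qquad \mu^+=\gamma\mu,\qquad r^+=\frac{f_pf_q}\gamma. \tag{9}
$$

If $\|r\|\le\beta\le2/5$, then (6) gives

$$
\|r^+\|\le\frac{1}{\sqrt8}\Big(0.224+\frac{\beta^2}{1-\beta}\Big).
$$

The step stays in $\mathcal F_0$, because the products $x(\alpha)s(\alpha)=\mu[(1-\alpha)v^2+\alpha\gamma(e+\alpha r^+)]$ are positive for $\alpha\in[0,1]$. The bound on $\|r^+\|$ is below $0.174$ for $\beta=0.4$ and below $0.1$ for $\beta=0.174$. So every run enters $\mathcal N_2(1/10)$ within two iterations and remains there, and we study it from that point on.

The relevant measure of centrality for the primal objective is the ratio

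$$
\omega:=\frac{\|g\|}{\theta\|v_p\|}.
$$

Indeed, (3) gives

$$
c^T(x-x^+)=\mu\,v_p^Tf\ \ge\ \mu\theta\|v_p\|^2(1-\omega). \tag{10}
$$

No fixed neighborhood guarantees $\omega<1$, since $\|v_p\|$ can be arbitrarily small. However, the new error in (9) contains the primal step $f_p$ as a factor, and this makes $\omega$ contract.

**Lemma 4.1.** *If $(x,s)\in\mathcal N_2(1/10)$, then $\omega^+\le0.49\,(1+\omega)$.*

**Proof:** We have $\|v\|_\infty\le1.05$, $\ \|g\|\le0.106(1-\theta)$ and $\|f\|\le0.414$. Let $\nu:=\min_jv_j^+$. By (6) and (9),

$$
\nu^2\ge1-\frac{\|f\|^2}{4\gamma}\ge0.94,\qquad \|g^+\|\le\frac{\|f_p\|\,\|f_q\|_\infty}\nu. \tag{11}
$$

Also by (9), $x^+/s^+=(x/s)\,\gamma(v^+)^2/(v-f_q)^2$. Comparing (4) at the two pairs, we obtain

$$
\|v_p^+\|\ge\frac{\nu\,\|v_p\|}{\|v-f_q\|_\infty}, \tag{12}
$$

where $v_p^+$ is the projection of $v^+$ onto the new subspace. Since $\|f_p\|\le(1+\omega)\theta\|v_p\|$, it follows that

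$$
\omega^+\le(1+\omega)\,\frac{\|f_q\|_\infty\,\|v-f_q\|_\infty}{0.94}.
$$

Write $f_q=\frac\theta2v+u$, where $u:=\frac12(g+f_q-f_p)$. Then $\|u\|\le\frac12(\|g\|+\|f\|)\le0.26-0.053\,\theta$, and so

$$
\|f_q\|_\infty\,\|v-f_q\|_\infty\le(0.26+0.472\,\theta)(1.31-0.578\,\theta).
$$

The right side is increasing on $[0,0.283]$ and is less than $0.452$ at $0.283$. Finally, $0.452/0.94<0.49$. □

**Theorem 4.1.** *Let Algorithm S, with $0<\delta\le2/5$, start in $\mathcal N_2(1/10)$.*

*(a) If the starting point is central, the algorithm is strictly monotone. Equivalently, $\bar\gamma>1-\delta/\sqrt n$ at every iterate.*

*(b) In general, $c^Tx^{k+1}<c^Tx^k$ for all $k\ge\log_2\big(3\sqrt n/(\delta\|v_p^0\|)\big)$.*

*(c) If the primal feasible region is unbounded, then $c^Tx^{k+1}<c^Tx^k$ for all $k\ge\log_2(3\sqrt n/\delta)$.*

*The counterparts of (b) and (c) hold for $(D)$.*

**Proof:** By Lemma 4.1 and induction, the value of $\omega$ at iterate $k$ satisfies $\omega_k\le\frac{49}{51}+2^{-k}\omega_0$. By (10), the primal objective decreases whenever $2^k>25.5\,\omega_0$.

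In (a) we have $\omega_0=0$. In general, $25.5\,\omega_0\le2.71\sqrt n/(\delta\|v_p^0\|)$, which proves (b). In (c), the initial subspace $U$ contains a nonzero $u\ge0$. Then $\|v_p^0\|\ge(v^0)^Tu/\|u\|\ge\sqrt{0.9}$, and $2.71/\sqrt{0.9}<3$. □

Part (c) always applies to at least one of the two problems, because a subspace or its orthogonal complement contains a nonzero nonnegative vector.

Some condition on the starting point is needed in (a). Consider minimizing $x_1$ subject to $x_2=\dots=x_n=1$ and $x\ge0$. Start with $x_1=x_1s_1=0.95\mu$ and with all the other products equal. This pair lies in $\mathcal N_2(1/10)$, but $x_1^+=\gamma\mu>x_1$ when $\gamma>0.95$. The same example shows that Theorem 3.1 fails for arbitrary shortened predictor steps, since the corrector gives $x_1^+=(1-\alpha)\mu$.

## 5 Long steps

Fix $\beta$, $\gamma_-$ and $\gamma_+$. In this section the constants in $O$, $\Omega$ and $\Theta$ depend only on these three numbers, and $\Theta$ denotes a positive quantity. Let $\sigma>0$ be sufficiently small and let $N\ge\sigma^{-9}$ be an integer. We use repeated constraints, a device familiar from [DNPT06].

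The matrix $A$ has two rows. Its columns are $a_0=(1,0)^T$ and $N$ copies of each of

$$
a_1=(0,\,1+\sigma^3)^T,\qquad a_2=(1,\,-2)^T,\qquad a_3=(2,\,1)^T .
$$

Copies of a variable remain equal throughout the run, so we use only the indices $0,1,2,3$. Below, $j$ ranges over $1,2,3$. Start with

$$
y=0,\qquad s_0=\sigma,\qquad x_0=1/\sigma,\qquad x_j=s_j=1,
$$

and define $c:=s$ and $b:=Ax=N\big(3+\frac1{\sigma N},\ \sigma^3\big)^T$. This starting point is central, with $\mu=1$.

The idea is that the first step creates a centering error of order $\sigma^2$. The constraint $y_1\le\sigma$ then halts progress in $y_1$ before this error has decayed, and correcting the error moves $y_2$ in the wrong direction.

With $\theta:=1-\gamma$, system (1) reduces to $(H+\tau a_0a_0^T)\,dy=u$, where

$$
H:=\sum_j\frac{x_j}{s_j}a_ja_j^T,\qquad \tau:=\frac{x_0}{Ns_0},\qquad
u:=\frac{\theta b}N+\gamma\sum_j\frac{x_jr_j}{1+r_j}\,a_j+\frac{\gamma x_0r_0}{N(1+r_0)}\,a_0. \tag{13}
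$$

Call iterate $k$ *regular* if

(i) $x_j$, $s_j$ and $\mu$ are within $\sqrt\sigma$ of 1;

(ii) $s_0\le\sigma$, and $r_0=-\beta$ in case $k\ge1$;

(iii) $\tau\le\sigma^{-7}$.

The starting point is regular.

**Lemma 5.1.** *Let iterate $k$ be regular, and put $K:=dy_1/s_0$.*

*(a) We have $dy_1=\Theta(1/(1+\tau))$, $\ dx_j=O(1)$, $\ ds_j=O(1)$, and $1/K=\Theta(s_0+x_0/N)=O(\sigma)$.*

*(b) The step of Algorithm L ends with $r_0=-\beta$. Its size satisfies $\alpha K=\sqrt\beta+O(\sigma)$ if $k=0$, and $\alpha=\Theta(K^{-2})$ if $k\ge1$.*

**Proof:** (a) We have $r_j=O(\sqrt\sigma)$ and

$$
x_0/N=\sqrt{\tau\mu(1+r_0)/N}=O(\sigma). \tag{14}
$$

Hence $H=\operatorname{diag}(5,6)+O(\sqrt\sigma)$ and $u=(3\theta,0)^T+O(\sqrt\sigma)$. Elimination gives

$$
dy_1=\frac{3\theta+O(\sqrt\sigma)}{5+\tau+O(\sqrt\sigma)},\qquad dy_2=\frac{u_2-H_{12}\,dy_1}{H_{22}}. \tag{15}
$$

The assertions follow from (1), (14), (15) and $\tau s_0=x_0/N$.

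(b) By (1), $ds_0=-Ks_0$ and $dx_0=(K+O(1))x_0$. By (5), the neighborhood condition for index 0 is

$$
(1-\alpha)(r_0+\beta)+\alpha\gamma\beta\ \ge\ \alpha^2(1+r_0)K^2(1+O(\sigma)),
$$

where the $O(\sigma)$ term does not depend on $\alpha$. For $\alpha\ge0$, this condition holds exactly up to the positive root of the corresponding equation. Setting $r_0=0$ or $r_0=-\beta$ shows that the root has the stated size, which is $O(\sigma)$ in both cases. Up to that root, $x_j$, $s_j$ and $\mu$ remain $1+O(\sqrt\sigma)$. So no other index limits the step. □

**Lemma 5.2.** *If iterates $0,\dots,k$ are regular, their step sizes satisfy $\sum_{i\le k}\alpha_i=O(\sigma)$. At iterate $k+1$, the numbers $x_j$, $s_j$ and $\mu$ are $1+O(\sigma)$, and*

$$
r_j=O(\sigma^2),\qquad r_1-2r_2+r_3=-2\beta\sigma^2+O(\sigma^3). \tag{16}
$$

**Proof:** At iterate $i$ we have $\alpha_i\,dy_1=s_0^i-s_0^{i+1}>0$ and $\tau=O\big(1/(N(s_0^i)^2)\big)$. Lemma 5.1(a) therefore gives

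$$
\alpha_i=O\Big(s_0^i-s_0^{i+1}+\frac1{Ns_0^{i+1}}-\frac1{Ns_0^i}\Big).
$$

The sum telescopes. By Lemma 5.1(b), $s_0^{k+1}=\Theta(s_0^k)$, and by (14), $1/(Ns_0^k)=O(\sigma)$. Thus $\sum_{i\le k}\alpha_i=O(\sigma)$, and the estimates for $x_j$, $s_j$ and $\mu$ follow.

At the starting point $H$ is diagonal and $u=\theta b/N$, so $dy_2=O(\sigma^3)$. Hence $ds_j=-(j-1)\,dy_1+O(\sigma^3)$ and $dx_j=-\theta-ds_j$. By (5),

$$
\mu^1r_j^1=\alpha_0^2\big[\theta(j-1)\,dy_1-(j-1)^2(dy_1)^2\big]+O(\sigma^5).
$$

Since $\alpha_0\,dy_1=\alpha_0K\sigma=\sqrt\beta\,\sigma+O(\sigma^2)$, this proves (16) at iterate 1.

For $1\le i\le k$ we have $\alpha_i=O(\sigma^2)$, so $\sum_{i=1}^k\alpha_i^2=O(\sigma^3)$. Repeated use of (5) now gives

$$
\mu^{k+1}r_j^{k+1}=\mu^1r_j^1\prod_{i=1}^k(1-\alpha_i)+O(\sigma^3)=\mu^1r_j^1+O(\sigma^3),
$$

which proves (16) at iterate $k+1$. □

**Theorem 5.1.** *For every $\beta\in(0,1)$ and $0<\gamma_-\le\gamma_+<1$ there is a $\kappa>0$ with the following property. For all sufficiently large $N$, there is a linear program with $m=2$ and $n=3N+1$, and a central starting point, from which Algorithm L strictly decreases $b^Ty$ in at least $\kappa\sqrt n$ consecutive iterations. This holds however the centering parameters are chosen in $[\gamma_-,\gamma_+]$.*

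**Proof:** For small $\sigma$, the two lemmas show that (i) and (ii) persist. So the iterates are regular until $\tau$ first exceeds $\sigma^{-7}$. This does happen: since $s_0+x_0/N\ge2\sqrt{x_0s_0/N}$, each step from a regular iterate has size $\Omega(1/N)$, while the sum of the sizes is bounded. We consider only the iterates before that moment.

For $k\ge1$ we have $\tau=(1-\beta)\mu/(Ns_0^2)$, and $\tau=O(\sigma^7)$ at iterate 1. Each subsequent step changes $\log\tau$ by

$$
\log(1-\alpha\theta)-2\log(1-\alpha K)=\Theta(1/K).
$$

This change is positive and $O(\sigma)$. When $\tau\ge1$ we have $s_0\le x_0/N$, so by (14) the change is $O(\sigma^{-7/2}N^{-1/2})$. Hence $\Omega(\sigma^{7/2}\sqrt N)$ consecutive iterates have $\sigma^{-6}\le\tau\le\sigma^{-7}$.

At each of them $dy_1=O(\sigma^6)$. By (13) and (16), $u_2=-2\beta\gamma\sigma^2+O(\sigma^3)$, so (15) gives $dy_2=-\Theta(\sigma^2)$. Therefore

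$$
b^Tdy/N=O(\sigma^6)+\sigma^3dy_2=O(\sigma^6)-\Theta(\sigma^5)<0 .
$$

It remains to fix a sufficiently small $\sigma$ and let $N$ grow. □

Algorithm I of [MTT94] takes the same longest steps with $\gamma=\gamma'\bar\gamma$, for a constant $\gamma'\in(0,1)$, and is strictly monotone.

**Corollary 5.1.** *For all $\beta,\gamma',\epsilon\in(0,1)$, some run of that algorithm from a central point contains an iterate with $\bar\gamma<\epsilon$.*

**Proof:** Otherwise its centering parameters always lie in $[\gamma'\epsilon,\gamma']$, and Theorem 5.1 contradicts its monotonicity. □

## 6 Semidefinite programming

Now consider $\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\}$ over symmetric $n\times n$ matrices, together with its dual. As before, we assume that both problems are strictly feasible and that neither objective is constant. Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\infty$ is the spectral norm.

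For a strictly feasible pair $(X,S)$, let $\mu:=X\bullet S/n$ and let $W\succ0$ satisfy $WSW=X$. Put

$$
V:=\frac{W^{1/2}SW^{1/2}}{\sqrt\mu},\qquad R:=V^2-I,\qquad U:=\{W^{-1/2}DW^{-1/2}:\mathcal AD=0\}.
$$

The matrix $V^2$ is similar to $XS/\mu$, and $\mathcal N_2(\beta)$ is defined by $\|R\|\le\beta$. The Nesterov-Todd direction [NT98] is

$$
dX=-\sqrt\mu\,W^{1/2}F_pW^{1/2},\qquad dS=-\sqrt\mu\,W^{-1/2}F_qW^{-1/2},\qquad F:=V-\gamma V^{-1}.
$$

Formulas (3) and (4) become

$$
C\bullet dX=-\mu\,V_p\bullet F,\qquad \sqrt\mu\,\|V_p\|=\min_{\hat S\in C+\operatorname{range}\mathcal A^*}\|W^{1/2}\hat SW^{1/2}\|. \tag{17}
$$

The direction, the eigenvalues of $V$ and the number $\|V_p\|$ are invariant under scalings of the problem by congruences and positive scalars (see [TTT98] for the direction). In studying one iteration, we may thus assume that $\mu=1$ and $X=S=V$.

**Theorem 6.1.** *Consider semidefinite programs as above, with the Nesterov-Todd direction.*

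*(a) Theorem 4.1 holds with the same constants.*

*(b) There is an absolute constant $\beta_0>0$ such that, for $0<\beta\le\beta_0$, Algorithm PC with radii $\beta$ and $2\beta$ is strictly monotone from every starting point in $\mathcal N_2(\beta)$.*

**Proof:** (a) Write $Y\circ Z:=(YZ+ZY)/2$. The next iterate is $X^+=V-F_p$, $S^+=V-F_q$, and

$$
X^+\circ S^+=\gamma I+F_p\circ F_q .
$$

The bounds (6) hold for $F_p\circ F_q$, because $4F_p\circ F_q$ is a difference of two positive semidefinite matrices of trace $\|F\|^2$. As in Section 4, $X(\alpha)\circ S(\alpha)\succ0$ along the step. So both factors remain nonsingular, and hence positive definite.

We use a standard comparison (cf. [Mo97]). If a real matrix $M$ has real eigenvalues and symmetric part $M_0$, then $\operatorname{tr}M^2\le\|M_0\|^2$ and $\lambda_{\min}(M)\ge\lambda_{\min}(M_0)$. The first inequality follows from $\operatorname{tr}M^2=\|M_0\|^2-\|M-M_0\|^2$, and the second from evaluating the quadratic form at an eigenvector.

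Taking $M=X^+S^+-\gamma I$, we obtain $\gamma\|R^+\|\le\|F_p\circ F_q\|$. We also obtain both inequalities in (11), with $\nu:=\lambda_{\min}(V^+)$.

Next,

$$
S^+=\sqrt\gamma\,(W^+)^{-1/2}V^+(W^+)^{-1/2}\succeq\sqrt\gamma\,\nu\,(W^+)^{-1}.
$$

So $\lambda_{\min}(W^+)\ge\sqrt\gamma\,\nu/\|V-F_q\|_\infty$, and (17) gives (12). The rest of the proofs of Lemma 4.1 and Theorem 4.1 is unchanged. For part (c) of that theorem, use $V\bullet D\ge\lambda_{\min}(V)\|D\|$ for $D\succeq0$.

(b) The estimates in (a), taken with $\gamma=1$, show that the corrector returns to $\mathcal N_2(\beta)$ when $\beta\le1/4$. As in Theorem 3.1, we may assume that $\alpha<1$ and $\|\bar R\|=2\beta$. Below, all $O$-terms refer to the Frobenius norm and have absolute constants.

Put $Z:=\alpha V_p$, $\ \Phi:=Z/(1-\alpha)$ and $T:=\bar\mu^{1/4}\,\bar W^{1/2}$. Then $\bar X=V-Z$, $\ \bar S=\bar\mu(V+\Phi)$, and

$$
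\bar V=T^{-1}(V-Z)T^{-1}=T(V+\Phi)T. \tag{18}
$$

We have $\bar U=T^{-1}UT^{-1}$ and $\bar U^\perp=TU^\perp T$. Since $\bar S-V_p=(1-\alpha)V_q\in U^\perp$, it follows that $\bar\mu\bar V_p=\bar P(TV_pT)$. Hence (17) gives

$$
C\bullet(X-X^+)=\|Z\|\,\|V_p\|+\bar P(TV_pT)\bullet(\bar V-\bar V^{-1}). \tag{19}
$$

From $T\bar VT=\bar X\preceq\bar X+\bar S\preceq2V$, we see that $\|T\|_\infty$ is bounded by an absolute constant. So the last term of (19) is $O(\beta)\|V_p\|$, and (19) is positive unless $Z=O(\beta)$.

Suppose then that $Z=O(\beta)$. We show that in this case the corrector itself improves the primal objective. We have

$$
T^2=V-Z-T(\bar V-I)T=I+O(\beta).
$$

Thus $T=I+O(\beta)$, and (18) gives $\Phi=O(\beta)$. Expand the two expressions in (18) to first order and add them. The terms in $T-I$ cancel, and since $\Phi-Z=\alpha\Phi$, we get

$$
2(\bar V-I)=G+O(\beta^2),\qquad G:=R+\alpha\Phi .
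$$

Both $\bar R$ and $\bar V-\bar V^{-1}$ therefore equal $G+O(\beta^2)$. In particular, $\|G\|^2\ge2\beta^2$ for small $\beta$, and so

$$
2\alpha\Phi\bullet G=\|\alpha\Phi\|^2+\|G\|^2-\|R\|^2\ge\|\alpha\Phi\|^2+\beta^2\ge2\beta\|\alpha\Phi\| .
$$

As $\Phi$ is a positive multiple of $V_p$, this says that $V_p\bullet G\ge\beta\|V_p\|$.

Finally, $T^{-1}V_pT^{-1}$ lies in $\bar U$ and differs from both $V_p$ and $TV_pT$ by $O(\beta)\|V_p\|$. Hence $\bar P(TV_pT)=V_p+O(\beta)\|V_p\|$. The last term of (19) is thus at least $(\beta-O(\beta^2))\|V_p\|$, which is positive for small $\beta$. □

## 7 Concluding remarks

The two positive results have a common source. The error left by a Newton step is the product of its primal and dual parts, so it is small whenever either problem has moved little. Full steps replace the old error by this product. Damped steps retain most of the old error, and Section 5 shows that it can persist after progress in one problem has almost stopped.

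We have not determined the largest admissible $\delta$ in Theorem 4.1, nor whether Theorem 6.1(b) holds with $\beta_0=1/4$.

## References

[An86] K.M. Anstreicher, A Monotonic Projective Algorithm for Fractional Linear Programming, *Algorithmica* 1, pp. 483-498.

[An91] K.M. Anstreicher, On Monotonicity in the Scaled Potential Algorithm for Linear Programming, *Linear Algebra and Its Applications* 152, pp. 223-232.

[DNPT06] A. Deza, E. Nematollahi, R. Peyghami, and T. Terlaky, The Central Path Visits All the Vertices of the Klee-Minty Cube, *Optimization Methods and Software* 21, pp. 851-865.

[KMY89a] M. Kojima, S. Mizuno, and A. Yoshise, A Primal-Dual Interior Point Algorithm for Linear Programming, in: N. Megiddo, ed., *Progress in Mathematical Programming*, Springer-Verlag, New York, pp. 29-47.

[KMY89b] M. Kojima, S. Mizuno, and A. Yoshise, A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems, *Mathematical Programming* 44, pp. 1-26.

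[KT98] M. Kojima and L. Tunçel, Monotonicity of Primal-Dual Interior-Point Algorithms for Semidefinite Programming Problems, *Optimization Methods and Software* 10, pp. 275-296.

[MTT94] S. Mizuno, M.J. Todd, and L. Tunçel, Monotonicity of Primal and Dual Objective Values in Primal-Dual Interior-Point Algorithms, *SIAM Journal on Optimization* 4, pp. 613-625. Statement numbers refer to Technical Report 1014, School of OR and IE, Cornell University, 1992.

[MTY93] S. Mizuno, M.J. Todd, and Y. Ye, On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming, *Mathematics of Operations Research* 18, pp. 964-981.

[Mo97] R.D.C. Monteiro, Primal-Dual Path-Following Algorithms for Semidefinite Programming, *SIAM Journal on Optimization* 7, pp. 663-678.

[MA89] R.D.C. Monteiro and I. Adler, Interior Path Following Primal-Dual Algorithms. Part I: Linear Programming, *Mathematical Programming* 44, pp. 27-41.

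[MT05] R.D.C. Monteiro and T. Tsuchiya, A New Iteration-Complexity Bound for the MTY Predictor-Corrector Algorithm, *SIAM Journal on Optimization* 15, pp. 319-347.

[NT98] Yu.E. Nesterov and M.J. Todd, Primal-Dual Interior-Point Methods for Self-Scaled Cones, *SIAM Journal on Optimization* 8, pp. 324-364.

[TTT98] M.J. Todd, K.C. Toh, and R.H. Tütüncü, On the Nesterov-Todd Direction in Semidefinite Programming, *SIAM Journal on Optimization* 8, pp. 769-796.

[Wr97] S.J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia.

[YGTZ93] Y. Ye, O. Güler, R.A. Tapia, and Y. Zhang, A Quadratically Convergent $O(\sqrt nL)$-Iteration Algorithm for Linear Programming, *Mathematical Programming* 59, pp. 151-162.
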